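# Asymptotically Sharp Alphabet Sizes for Learning Generic Graph Weighted Models by Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph weighted models (GWMs) extend weighted automata from strings and trees to labeled graphs. Bailly and Rabusseau proposed to learn a GWM with $d$ states and symbols of arity $r$ by factorizing the tensor of its values on two-vertex contexts. Their guarantee asks for $d^r$ symbols. We determine how many symbols this factorization needs when the values are exact and the model is generic, for fixed $r$ and large $d$. A generic $d$-state target is identified, up to scale and an orthogonal change of basis, once there are about $d^{r-1}/r!$ symbols. For an arbitrary target on one connected loopless graph structure $\Gamma$, a generic model that solves the factorization must compute it up to a constant once there are about $\kappa(\Gamma)\,d^{r-1}/r!$ symbols, where $\kappa(\Gamma)$ is given by the matching polynomial of $\Gamma$. Both thresholds are sharp, including their leading constants.

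## 1 Introduction

This paper studies when a local tensor factorization determines a function on graphs. We work with Graph Weighted Models [1], which place a tensor on each vertex according to its label and contract these tensors along the edges. Bailly and Rabusseau [2] observed that the values of a GWM have a structured factorization when the labels of two adjacent vertices vary. Their main theorem states that any solution of this factorization computes the target up to normalization, provided the alphabet $O$ satisfies $|O|\ge d^r$. Here $d$ is the number of states and $r$ is the common arity of the symbols.

The role of this condition is to let the vertex tensors span the whole tensor space. Some nondegeneracy must be assumed as well, and the normalization depends on the graph (Example 1). In physics the spanning property is called *injectivity*, and it is the usual hypothesis under which a tensor network is the unique ground state of a local Hamiltonian [9]. Schuch, Molnár and Pérez-García [11] showed that one example with a unique ground state implies the same for generic tensors of the same dimensions. On cycles they deduced that $2d-1$ generic matrices suffice for nearest-neighbor constraints, and they examined smaller numbers numerically. It is also known that two real models that agree on all graphs are orthogonally equivalent [12]. That result does not apply here, because the factorization has a free matrix for each context and prescribes no value of the learned model.

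We prove two results, for exact values and symbols of a common arity $r\ge2$:

- If the target is a generic $d$-state GWM, every solution of the factorization is a scaled orthogonal transform of it as soon as $|O|\ge\lceil\frac1r\binom{d+r-2}{r-1}\rceil+2$ and $|O|>2\binom{d+r-3}{r-2}$. This fails when $|O|\le\frac1r\binom{d-1}{r-1}$. For fixed $r$, the threshold is therefore $(1+O(1/d))\,d^{r-1}/r!$.
- If the target is any function of the labelings of one connected loopless structure $\Gamma$, a generic model that solves the factorization computes it up to a constant as soon as $|O|\ge(1+\varepsilon)\kappa(\Gamma)\,d^{r-1}/r!$. This fails below $(1-\varepsilon)\kappa(\Gamma)\,d^{r-1}/r!$. The constant $\kappa(\Gamma)$ is explicit, and $d$ must be large in terms of $r$ and $\varepsilon$ only.

The constant $\kappa(\Gamma)$ comes from Shearer's bound in the quantum local lemma, proved by Sattath et al. [10] and shown to be tight for unrestricted constraints by He et al. [6]. On paths, tightness with identical constraints was obtained by Iyudu and Shkarin [8]. In our setting one model generates all the constraints, and exactly one solution has to survive.

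Section 2 recalls the model and the factorization and gives two tools. Sections 3 and 4 prove the two results.

**Notations.** Throughout, $d,r\ge2$. We write $[k]=\{1,\dots,k\}$, and $\mathfrak S_k$ is the symmetric group. Elements of $[d]$ are *states*. A word $w$ of states indexes a basis tensor $e_w$, and its *content* is the multiset of its states. There are $N_k=\binom{d+k-1}{k}$ contents of length $k$. We set $W=(\mathbb R^d)^{\otimes(r-1)}$ and $D=d^{r-1}$, and we identify a tensor of order $r$ with its $d\times D$ unfolding along the first mode. Transposes and $\langle\cdot,\cdot\rangle$ involve no conjugation, even over $\mathbb C$. A property is *generic* if it holds outside a proper algebraic subset, and hence almost everywhere.

## 2 Graph Weighted Models

### 2.1 Definitions

In a graph $G=(V,E,\ell)$ over $O$, each vertex $v$ has a symbol $\ell(v)\in O$ and $r$ numbered ports, and the edges pair up the ports. Graphs are connected.

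**Definition 1** ([1]). *A GWM with $d$ states is a family $A=\{\mathcal A_o\}_{o\in O}$ of tensors in $(\mathbb R^d)^{\otimes r}$. It computes*
$$f_A(G)=\sum_{\varphi:E\to[d]}\ \prod_{v\in V}(\mathcal A_{\ell(v)})_{\varphi(v,1),\dots,\varphi(v,r)},$$
*where $\varphi(v,p)$ is the state of the edge at port $p$ of $v$.*

Let $\Sigma=O\times\mathfrak S_r$. For $s=(o,\sigma)\in\Sigma$, let $A_s\in\mathbb R^{d\times D}$ be the tensor $\sigma\mathcal A_o$ obtained by permuting the modes of $\mathcal A_o$. The port moved to the first mode is the *leading port* of $s$.

A *context* $C$ is a graph with a hole in place of two adjacent vertices and an edge joining them. Filling the hole with $s,t\in\Sigma$, joined through their leading ports, gives a graph $C[s,t]$. The *slice* of a target $f^*$ at $C$ is the matrix $(f^*(C[s,t]))_{s,t}$.

**Definition 2.** *A $d$-state model $\hat A$ solves the factorization at $C$ if there is a matrix $T_C\in\mathbb R^{D\times D}$ such that*
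$$f^*(C[s,t])=\langle \hat A_s^\top\hat A_t,\,T_C\rangle\qquad\text{for all }s,t\in\Sigma. \tag{1}$$

The right-hand side equals $\mathrm{vec}(\hat A_s)^\top(I_d\otimes T_C)\mathrm{vec}(\hat A_t)$, so this is Equation (1) of [2]. If $f^*=f_A$, then $A$ is a solution, with $T_C$ the contraction of $C$.

Let $U=\mathbb R^\Sigma$. For a model $A$, define $X_i:W\to U$ by $(X_iw)_s=(A_sw)_i$, and put
$$\Phi_A=\sum_{i=1}^dX_i\otimes X_i,\qquad L_A=\operatorname{im}\Phi_A\subseteq U\otimes U.$$
Then (1) says that the slice lies in $L_{\hat A}$. The map $\Phi_A$ is injective exactly when the matrices $A_s^\top A_t$ span $\mathbb R^{D\times D}$.

### 2.2 Degenerate Models, Edge Weights and Genericity

A bound on $|O|$ alone cannot give a guarantee for all models.

**Example 1.** Let $\mathcal A_o=e_1^{\otimes r}$ for all $o$, so that $f_A=1$. For arbitrary reals $c_o$, the model $\hat{\mathcal A}_o=e_1^{\otimes r}+c_oe_2^{\otimes r}$ solves (1) with $T_C=e_1^{\otimes(2r-2)}$. However, it computes $1+\prod_vc_{\ell(v)}$. Moreover, any solution of (1) can be scaled by $\lambda\neq0$, which multiplies its values by $\lambda^{|V|}$.

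As in [11], we prove generic statements from single examples. To construct the examples, we allow a symmetric, possibly singular, matrix $B$ on the edges and set
$$\Phi_{A,B}=\sum_{i,j}B_{ij}\,X_i\otimes X_j.$$
For invertible $g$, let $gA=\{g^{\otimes r}\mathcal A_o\}$ and $h=g^{\otimes(r-1)}$. Then $(gA)_s=gA_sh^\top$, the maps associated with $gA$ are $\sum_jg_{ij}X_jh^\top$, and
$$\Phi_{gA}=\Phi_{A,\,g^\top g}\,(h^\top\otimes h^\top). \tag{2}$$

**Lemma 1.** *Let $k(A,B)$ be the dimension of the solution space of a homogeneous linear system whose coefficients are polynomial in $(A,B)$. Suppose that $k(gA,I)=k(A,g^\top g)$ for all $A$ and all invertible $g$. Then, for any pair $(A_0,B_0)$, a generic $A$ satisfies $k(A,I)\le k(A_0,B_0)$.*

*Proof.* The inequality $k(A,B)\le k(A_0,B_0)$ defines a nonempty Zariski open set. This set contains a pair with $B=g^\top g$ positive definite. The inequality thus holds at $(gA,I)$, and hence at $(A,I)$ for generic $A$. □

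**Lemma 2.** *(a) If $r|O|\ge N_{r-1}$, some model has $X_1$ injective, and $\Phi_A$ is injective for generic $A$.*

*(b) If $r|O|\le\binom{d-1}{r-1}$, then $L_A=U\otimes U$ for generic $A$.*

*Proof.* For $B=e_1e_1^\top$ we have $\Phi_{A,B}=X_1\otimes X_1$. By (2) and Lemma 1, it is enough to make $X_1$ injective in (a) and surjective in (b). Call the pairs $(o,p)\in O\times[r]$ *slots*.

(a) Assign distinct slots to the contents of length $r-1$, so that a content with $j$ copies of the state $1$ gets a slot with $p>j$. This can be done greedily in decreasing order of $j$. Indeed, $N_{r-1-j}$ contents have at least $j$ copies of $1$, and $N_{r-1-j}\le(r-j)|O|$ because $N_k/(k+1)$ is nondecreasing in $k$.

For each occupied slot choose a word $u_{o,p}$ of length $r$ that has a $1$ at position $p$, has no $1$ after it, and whose other states form the assigned content. Set $\mathcal A_o=\sum_pe_{u_{o,p}}$.

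The row space of $X_1$ is stable under permutations of the modes of $W$. It contains the contraction of mode $p$ of $\mathcal A_o$ with $e_1$. For an occupied slot, this contraction is a basis tensor with the content assigned to $(o,p)$, plus basis tensors with contents assigned to slots $(o,q)$ with $q>p$. By downward induction on $p$, the row space contains every basis tensor.

(b) Assign distinct $(r-1)$-subsets of $\{2,\dots,d\}$ to the slots, and define $u_{o,p}$ and $\mathcal A_o$ in the same way. The rows of $X_1$ are then distinct basis tensors. □

## 3 Learning Graph Weighted Models

In this section the target is a GWM with $d$ states. Put
$$n_0=\max\big\{\lceil N_{r-1}/r\rceil+1,\ 2N_{r-2}\big\}.$$
We always have $n_0\le d^{r-1}$. The first term is the maximum when $r=2$ or $d\ge2r^2$.

**Theorem 1.** *(i) Suppose that $|O|>n_0$ and $A$ is generic. There are $d^{2r-2}$ contexts, each with $2r-2$ vertices, such that every real $d$-state model $\hat A$ solving (1) for $f^*=f_A$ at these contexts has the form*
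$$\hat{\mathcal A}_o=\lambda\,Q^{\otimes r}\mathcal A_o\qquad(o\in O),$$
*with $\lambda\ne0$ real and $Q$ real orthogonal. In particular, $f_{\hat A}(G)=\lambda^{|V|}f_A(G)$ for every graph $G$. The same holds, for any alphabet, for every $A$ whose matrices $A_s$ span $\mathbb R^{d\times D}$.*

*(ii) Suppose that $r|O|\le\binom{d-1}{r-1}$, and let $f^*$ be any target. A generic $\hat A$ solves (1) at all contexts, but $f_{\hat A}$ is not a multiple of $f^*$, even on graphs with two vertices.*

No genericity is assumed of $\hat A$ in (i). We first show that small contexts reveal $L_A$. We then show that, with $n_0$ symbols, $L_A$ leaves finitely many candidates. One further symbol removes the wrong ones. Passing from finiteness to uniqueness in this way is a familiar strategy in tensor identifiability (compare [4]).

**Lemma 3.** *Under either hypothesis of Theorem 1(i), $L_A$ is spanned by the slices of $f_A$ at $D^2$ contexts with $2r-2$ vertices.*

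*Proof.* Two vertices joined by $r-1$ parallel edges compute a matrix $A_sA_t^\top$. Linking the two sides of the hole by $r-1$ such pairs gives $T_C=\bigotimes_{j=1}^{r-1}A_{s_j}A_{t_j}^\top$. It is therefore enough that the matrices $A_sA_t^\top$ span $\mathbb R^{d\times d}$. This is clear if the $A_s$ span $\mathbb R^{d\times D}$.

For generic $A$, apply Lemma 1 to the system $\langle A_sB^{\otimes(r-1)}A_t^\top,Y\rangle=0$, $s,t\in\Sigma$, in the unknown $Y$. Take the model of Lemma 2(a) and $B=e_1e_1^\top$. The matrices become $v_sv_t^\top$, where $v_s=A_se_1^{\otimes(r-1)}$. If $y$ is orthogonal to every $v_s$, exchanging the first two modes gives $X_1(y\otimes e_1^{\otimes(r-2)})=0$, so $y=0$. Hence the $v_s$ span $\mathbb R^d$, and $Y=0$. □

**Lemma 4.** *If $|O|\ge n_0$, the differential of $A\mapsto L_A$ at a generic point has a kernel of dimension at most $1+\binom d2$.*

*Proof.* A tangent vector is itself a model $\dot A$, with associated maps $Z_i:W\to U$. It lies in the kernel exactly when
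$$\sum_i(Z_i\otimes X_i+X_i\otimes Z_i)=\Phi_{A,B}\,\Psi \tag{3}$$
holds with $B=I$ for some endomorphism $\Psi$ of $W\otimes W$.

*Step 1.* Regard (3) as a system in $\Psi$ and arbitrary linear maps $Z_i$. It satisfies the hypothesis of Lemma 1: by (2), a solution $(Z',\Psi')$ for $(gA,I)$ corresponds to one for $(A,g^\top g)$ through $Z_jh^\top=\sum_ig_{ij}Z_i'$ and conjugation of $\Psi'$ by $h^\top\otimes h^\top$. Every skew-symmetric $K$ gives a *skew solution* $Z_i=\sum_jK_{ij}X_j$, $\Psi=0$.

Take $B=e_1e_1^\top$. Use the model of Lemma 2(a) on $\lceil N_{r-1}/r\rceil$ symbols. Give one more symbol $z$ the tensor $\sum_{i\ge2}e_i^{\otimes r}$, and give all others the zero tensor. Let $P:U\to U/X_1W$ be the quotient map and let $R_i=PX_i$. The row $(z,\mathrm{id})$ of $X_1$ is zero, and that of $X_i$ is $e_i^{\otimes(r-1)}$ for $i\geq 2$. Hence $R_2,\dots,R_d$ are linearly independent.

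Applying $P\otimes P$ to (3) gives
$$\sum_{i\ge2}(PZ_i\otimes R_i+R_i\otimes PZ_i)=0.$$
It follows that the $PZ_i$, $i\ge2$, are combinations of the $R_j$ with a skew-symmetric coefficient matrix. After subtracting a skew solution, they vanish. Applying $P\otimes I$ now gives
$$PZ_1\otimes X_1+\sum_{i\ge2}R_i\otimes Z_i=0.$$
Thus $Z_i=c_iX_1$ for $i\ge2$ and $PZ_1=-\sum_ic_iR_i$, for some scalars $c_i$. After subtracting another skew solution, $Z_i=0$ for $i\ge2$ and $Z_1=X_1\Lambda$ for a $D\times D$ matrix $\Lambda$. The $Z_i$ determine $\Psi$, since $X_1\otimes X_1$ is injective. So the solution space has dimension at most $\binom d2+D^2$.

By Lemma 1, the same bound holds for generic $A$ and $B=I$. The $X_i$ are generically independent, as they are in the example. Therefore the solutions
$$Z_i=\sum_jK_{ij}X_j+X_i\Lambda,\qquad\Psi=\Lambda\otimes I+I\otimes\Lambda$$
attain the bound, and there are no others. A kernel vector thus satisfies $\dot A_s=KA_s+A_s\Lambda$ for all $s$. Subtract the derivative of $\exp(\tau K)A$ at $\tau=0$. With a new $\Lambda$, we are left with
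$$\dot A_s=A_s\Lambda\qquad(s\in\Sigma). \tag{4}$$

*Step 2.* It remains to show that, for generic $A$, the only solutions $(\dot A,\Lambda)$ of the linear system (4) are the multiples of $(A,I)$. One example suffices. For each content of length $r-2$, choose a word $w$ with that content. Use two symbols with tensors $M\otimes e_w$, where $M$ is $I_d$ for one and a nilpotent Jordan block of size $d$ for the other. This takes $2N_{r-2}$ symbols. Permuting modes shows that $M\otimes e_w$ and $M^\top\otimes e_w$ occur among the $A_s$ for every word $w$.

Split $\Lambda$ into $d\times d$ blocks $\Lambda_{w,w'}$, indexed by words of length $r-2$. Since $\dot A$ is a model, (4) is compatible with exchanging the first two modes. This gives $(M\Lambda_{w,w'})^\top=M^\top\Lambda_{w,w'}$ for both choices of $M$. Each block is therefore symmetric and commutes with a Jordan block, so it is scalar. Thus $\Lambda$ commutes with all operators on the first mode of $W$.

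For a permutation $\Pi$ of the modes of $W$, the same compatibility gives $A_s(\Lambda\Pi-\Pi\Lambda)=0$. The rows of the $A_s$ span $W$, so $\Lambda$ commutes with $\Pi$. It then commutes with all operators on every mode, and is scalar. □

We now allow complex models. The group $\mathcal G=\mathbb C^*\times\mathrm O_d(\mathbb C)$ acts on them by $\lambda Q^{\otimes r}$. It preserves $L_A$, by (2), and has dimension $1+\binom d2$.

**Lemma 5.** *If $\Phi_A$ is injective, the columns of the $A_s$ span $\mathbb C^d$, and every $(\lambda,Q)\in\mathcal G$ fixing $A$ has $Q=\pm I$ and $\lambda=\pm1$.*

*Proof.* If $y^\top A_s=0$ for all $s$, then $y$ annihilates every mode of every $\mathcal A_o$. All the $X_i$ then vanish on $y^{\otimes(r-1)}$, so $y=0$.

If $(\lambda,Q)$ fixes $A$, then $\lambda^2Q^{\otimes(2r-2)}$ fixes the spanning family $A_s^\top A_t$. It is therefore the identity, so $Q$ is scalar, and the claim follows. □

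**Lemma 6.** *Let $J$ be an invertible linear map of $(\mathbb C^d)^{\otimes r}$ that commutes with permutations of the modes. Suppose that, for some linear map $\Theta$, we have $J(a)^\top J(a)=\Theta(a^\top a)$ for all $a$. Then $J=\lambda Q^{\otimes r}$ with $(\lambda,Q)\in\mathcal G$.*

*Proof.* Let $\mathcal M=I_d\otimes\mathbb C^{D\times D}$. For symmetric $S$, the quadratic form $a\mapsto\langle a^\top a,S\rangle$ has matrix $I_d\otimes S$. The hypothesis thus gives $J^\top(I_d\otimes S)J\in\mathcal M$. In particular $J^\top J\in\mathcal M$, and so $J^{-1}(I_d\otimes S)J\in\mathcal M$.

Symmetric matrices generate the full matrix algebra. Hence $J$ normalizes $\mathcal M$ and its commutant $\mathbb C^{d\times d}\otimes I_D$. Automorphisms of a matrix algebra are inner, so $J$ acts on this commutant as conjugation by some $g\in\mathrm{GL}_d(\mathbb C)$. By symmetry it acts through the same $g$ on the operators of every mode. Therefore $J$ is a multiple of $g^{\otimes r}$. Finally, $J^\top J\in\mathcal M$ forces $g^\top g$ to be scalar. □

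*Proof of Theorem 1.* (i) By Lemmas 2 and 3, a solution satisfies $L_A\subseteq L_{\hat A}$, and $\dim L_A=D^2$. The two spaces are therefore equal, and there is an invertible linear map $\Theta_0$ with
$$\hat A_s^\top\hat A_t=\Theta_0(A_s^\top A_t)\qquad(s,t\in\Sigma). \tag{5}$$

*Finitely many candidates.* Fix $z\in O$. Let $O'=O\setminus\{z\}$ and $\Sigma'=O'\times\mathfrak S_r$, and let $A'$ be the restriction of $A$ to $O'$. Consider the morphism $A'\mapsto L_{A'}$ on the irreducible variety of complex models over $O'$ with $\Phi$ injective. By Lemma 4 and the theorem on the dimension of fibers, the fiber through a generic $A'$ has dimension at most $\dim\mathcal G$. By Lemma 5, every orbit in it has dimension $\dim\mathcal G$. So this fiber is a finite union of orbits. Fix such an $A'$ and a representative of each orbit.

*The last symbol.* For a representative $\tilde A$, let $\Theta$ be the unique linear map with $\tilde A_s^\top\tilde A_t=\Theta(A_s^\top A_t)$ for $s,t\in\Sigma'$. It is invertible. Let $\mathcal E$ be the space of tensors $a$ for which some $\tilde a$ satisfies
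$$\tilde a^\top\tilde A_t=\Theta(a^\top A_t)\qquad\text{for all }t\in\Sigma'.$$
By Lemma 5, $\tilde a$ is unique and the linear map $J:a\mapsto\tilde a$ is injective. Call $a$ *admissible* if
$$\sigma a\in\mathcal E\ \text{ and }\ J(\sigma a)=\sigma J(a)\ \text{ for all }\sigma\in\mathfrak S_r,\qquad J(a)^\top J(a)=\Theta(a^\top a).$$
Each representative thus has an algebraic set of admissible tensors, which does not depend on $\mathcal A_z$. Take $\mathcal A_z$ outside those of these finitely many sets that are proper.

Let $\hat A$ satisfy (5). Its restriction to $O'$ lies in the fiber. After applying an element of $\mathcal G$, we may assume that this restriction is a representative $\tilde A$, and then (5) holds with $\Theta_0=\Theta$. Equation (5) now shows that $J(A_s)=\hat A_s$ for all $s\in\Sigma$ and that $\mathcal A_z$ is admissible. By the choice of $\mathcal A_z$, every tensor is admissible for $\tilde A$. Lemma 6 then gives $\hat A\in\mathcal G A$.

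*Real coefficients and genericity.* If $\hat A=\lambda Q^{\otimes r}A$ with both models real, complex conjugation and Lemma 5 give $\bar Q=\pm Q$. A purely imaginary matrix cannot satisfy $Q^\top Q=I$. So $Q$ is real, and then so is $\lambda$.

The real models $A$ for which some real $\hat A$ with $L_A\subseteq L_{\hat A}$ is not of this form make up a semialgebraic set. This set is null by the argument above and Fubini's theorem, so it lies in a proper algebraic subset. The formula for $f_{\hat A}$ holds because the two copies of $Q$ on each edge cancel.

*The spanning case.* If the $A_s$ span $\mathbb R^{d\times D}$, then $\Phi_A$ is injective and (5) again holds. Define $J$ as above, with $O'=O$ and $\tilde A=\hat A$. All tensors are admissible by linearity, and Lemma 6 applies.

(ii) The first claim is Lemma 2(b). For a transposition $\tau$, the numbers $\langle\hat{\mathcal A}_o,\tau\hat{\mathcal A}_o\rangle$ and $\langle\hat{\mathcal A}_o,\hat{\mathcal A}_o\rangle$ are values of $f_{\hat A}$ on graphs with two vertices. They are linearly independent polynomials in $\hat A$, which gives the second claim. □

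For example, with $r=3$ and $d=30$, the condition of [2] asks for $27000$ symbols. By Theorem 1, $157$ symbols suffice for a generic target and $135$ do not.

## 4 Learning on a Single Graph Structure

We now drop the assumption that the target is a GWM, and we use only contexts taken from one underlying graph.

### 4.1 Definitions and Threshold

A *structure* $\Gamma$ is a connected $r$-regular multigraph without loops, with vertex set $V$. A *labeling* gives each vertex a symbol and a bijection between its ports and its edges. There are $m=r!\,|O|$ labels per vertex. A target is any real function $F$ of the labelings, that is, any tensor in $(\mathbb R^m)^{\otimes V}$. It need not be invariant under automorphisms of $\Gamma$.

Choosing an edge and fixing all labels away from its endpoints gives a context, and hence a slice of $F$ in $U\otimes U$. The image of $\Phi_{A,B}$ is unchanged when the endpoints are exchanged or their other edges are reordered, so these choices play no role. Let $S_\Gamma(A,B)$ be the space of targets whose slices all lie in this image. Then $S_\Gamma(A)=S_\Gamma(A,I)$ contains $f_A$.

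**Definition 3.** *A model $\hat A$ is conclusive on $\Gamma$ if $S_\Gamma(\hat A)=\mathbb Rf_{\hat A}$. Equivalently, every target for which $\hat A$ solves (1) at the contexts of $\Gamma$ is a constant multiple of $f_{\hat A}$.*

For a loopless multigraph $H$, let $\mu_H(x)=\sum_M(-x)^{|M|}$, where $M$ runs over the matchings of $H$. For each vertex $v$,
$$\mu_H=\mu_{H-v}-x\sum_{e=uv}\mu_{H-u-v}. \tag{6}$$
Let $x_H$ be the least root of $\mu_H$, with $x_H=\infty$ if $H$ has no edge. We use two classical facts.

- The roots of $\mu_H$ are real and positive, and those of $\mu_{H-v}$ interlace them [7]. In particular, $x_{H-v}$ lies between the two least roots of $\mu_H$, where missing roots count as $\infty$.
- If $H$ is connected, $x_H^{-1/2}$ is the spectral radius of its *path tree* at any vertex [5]. The nodes of this tree are the self-avoiding paths from that vertex, each joined to its one-edge extensions. The proof rests on (6) and covers parallel edges when paths are read as edge sequences.

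The second fact gives $\frac1{4(r-1)}\le x_\Gamma\le\frac1r$ for a structure. We set $\kappa(H)=(1-x_H)^{-1/2}$ whenever $x_H<1$.

**Theorem 2.** *(i) If $|O|\ge1+(N_{r-1}-1)/(r-1)$, then for each structure $\Gamma$ a generic model is conclusive on $\Gamma$.*

*(ii) For all $r\ge2$ and $0<\varepsilon<1$ there is a $d_0$ such that the following holds for all $d\ge d_0$ and all structures $\Gamma$.*

- *If $|O|\ge(1+\varepsilon)\,\kappa(\Gamma)\,d^{r-1}/r!$, a generic model is conclusive on $\Gamma$.*
- *If $|O|\le(1-\varepsilon)\,\kappa(\Gamma)\,d^{r-1}/r!$, a generic model $\hat A$ has $\dim S_\Gamma(\hat A)\ge2^{|V|}$.*

For the upper bound in (ii), we first construct a system of edge constraints with no nonzero solution. We then embed it in a model so that only one solution remains.

### 4.2 Constraints without Solutions

Suppose each edge $e$ of $H$ carries a subspace $M_e\subseteq\mathbb R^b\otimes\mathbb R^b$, with one factor for each endpoint. A *solution* is a tensor in $(\mathbb R^b)^{\otimes V(H)}$ whose slices along each $e$ lie in $M_e$. The next lemma is a case of the tightness theorem of [6]. We include a proof of the form we need.

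**Lemma 7.** *Let $x$ be rational with $x_H\le x<1$. There is a $b_0$ such that, for every multiple $b$ of $b_0$, generic subspaces $M_e$ of codimension $xb^2$ admit no nonzero solution.*

*Proof.* Replace $H$ by a minimal induced subgraph with $x_H\le x$. Then $\mu_K(x)>0$ for all proper induced subgraphs $K$, and $\mu_H(x)\le0$ by interlacing. For an induced subgraph $K$ and $v\in K$, put $y(K,v)=\mu_K(x)/\mu_{K-v}(x)$. By (6),
$$y(K,v)=1-\sum_{e=uv\text{ in }K}\frac{x}{y(K-v,u)}\le1.$$
Let $b_0$ be a common denominator of $x$ and all these summands.

We claim that, for generic constraints and a generic subspace $P\subseteq\mathbb R^b$ of codimension $b\max\{y(K,v),0\}$, no nonzero solution on $K$ lies in $P$ along mode $v$. For $K=H$ this is the lemma. The claim is an open condition, so one example suffices. We argue by induction on $K$. If $v$ is isolated, then $P=0$.

Otherwise, choose constraints on $K-v$ and subspaces $P_u$ that satisfy the claim for all pairs $(K-v,u)$ at once. For each edge $e=uv$, choose $J_e\subseteq[b]$ of size $\min\{b,\,bx/y(K-v,u)\}$, so that the union of these sets has size $b\min\{1,1-y(K,v)\}$. Let $P$ be the coordinate subspace of this union.

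Let $M_e$ require that fixing an index of $J_e$ at $v$ gives a vector of $P_u$ at $u$. This imposes at most $xb^2$ conditions, and we add arbitrary ones to reach that number. In a solution on $K$, fixing an index of $J_e$ at $v$ leaves a solution on $K-v$ that lies in $P_u$ along $u$, and hence is zero. A solution that also lies in $P$ along $v$ therefore vanishes. □

A GWM applies the same rule on every edge. To pass to such rules we use a Borel-fixed degeneration, as in the theory of generic initial ideals.

**Lemma 8.** *Let $c\le b$, and let $S\subseteq(\mathbb R^b)^{\otimes k}$ be a subspace with $\dim S<\binom ck$. Then $S\cap P^{\otimes k}=0$ for a generic subspace $P\subseteq\mathbb R^b$ of codimension $c$.*

*Proof.* The condition is open and real subspaces are Zariski dense, so it is enough to find one complex $P$. Suppose there is none. The subspaces of dimension $\dim S$ that meet every $P^{\otimes k}$ nontrivially then form a nonempty closed $\mathrm{GL}_b(\mathbb C)$-stable subset of a Grassmannian. A connected solvable group acting on a nonempty projective variety has a fixed point [3, Theorem 10.4]. We may therefore assume that $S$ is stable under $g^{\otimes k}$ for all invertible upper triangular $g$, and by continuity for all upper triangular $g$.

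Take $P=\mathrm{span}(e_{c+1},\dots,e_b)$, and take $\psi\in S\cap P^{\otimes k}$ with an entry $\psi_{i_1\dots i_k}\ne0$. For $j_1<\dots<j_k$ in $[c]$, the matrix $g=\sum_le_{j_l}e_{i_l}^\top$ is upper triangular. The tensor $g^{\otimes k}\psi\in S$ is nonzero at $(j_1,\dots,j_k)$ and zero at every other strictly increasing tuple. This gives $\binom ck$ independent elements of $S$, a contradiction. □

A *pattern* of size $b$ is a family of subspaces $M_{p,q}\subseteq\mathbb R^b\otimes\mathbb R^b$, for $p,q\in[r]$, with $M_{q,p}=M_{p,q}^\top$. We view $M=\bigoplus_{p,q}M_{p,q}$ as a space of $rb\times rb$ matrices. Given distinct ports for the edges at each vertex of $H$, the pattern puts the constraint $M_{p,q}$ on each edge joining a port $p$ to a port $q$. The pattern *excludes* $H$ if no assignment of ports admits a nonzero solution.

**Lemma 9.** *Let $H$ be connected with maximum degree at most $r$, and let $x_H<x<1$. For arbitrarily large $b$ there is a pattern of size $b$ that excludes $H$ and whose symmetric and skew-symmetric parts each have dimension at least $(1-x)(rb)^2/2$.*

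*Proof.* Let $k=|V(H)|$. Choose a rational $x'\in(x_H,x)$, with $b_0$ as in Lemma 7, and put $\delta=(x-x')/5$. Split $[b]$ into $n$ blocks whose common size is a multiple of $b_0$.

Let $M_{p,q}$ be a direct sum over pairs of blocks $(i,j)$. The summand is zero if $i=j$. Otherwise it is a generic subspace of codimension $x'(b/n)^2$, subject only to the transposition rule.

Fix the ports. The solution space splits according to the assignment of blocks to vertices. Under an injective assignment, distinct edges carry independently chosen constraints, so Lemma 7 leaves no nonzero solution. The solution space thus has dimension at most $\binom k2b^k/n$. Choose $n\ge1/\delta$ large and then $b$ large, so that this is less than $\binom{\lfloor\delta b\rfloor}{k}$.

Lemma 8 gives one subspace $P$ of codimension $\lfloor\delta b\rfloor$ that works for all the finitely many port assignments. Intersect every $M_{p,q}$ with $P\otimes P$. Every vertex lies on an edge, so the new pattern excludes $H$.

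Before the intersection, the symmetric and skew-symmetric parts each had dimension $(1-1/n)(1-x')(rb)^2/2$. Each loses at most $2\delta(rb)^2$, which gives the bound. □

### 4.3 From Constraints to Models

Call $(A,B)$ a *witness* for $\Gamma$ if $\Phi_{A,B}$ is injective and $\dim S_\Gamma(A,B)\le1$. If a witness exists, a generic model is conclusive on $\Gamma$.

To see this, consider the system in the unknowns $F$ and $(T_C)$ stating that each slice of $F$ equals $\Phi_{A,B}T_C$. Its solution space has dimension at least $\dim S_\Gamma(A,B)$, with equality when $\Phi_{A,B}$ is injective. Lemma 1 applies by (2), so $\dim S_\Gamma(A)\le1$ for generic $A$. Also $f_A$ is generically nonzero on $\Gamma$, as the model $A$ of Example 1 shows.

**Lemma 10.** *Suppose that a pattern of size $b$ excludes $H$, and that its symmetric and skew-symmetric parts have dimension at least $a(a+1)/2$, where $a\geq1$. There is a constant $c=c(a,b,r)$ such that, if $d\ge c$ and*
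$$|O|\ge(b+1)\lceil N_{r-1}/a\rceil+c\,d^{r-2},$$
*then every structure containing $H$ has a witness.*

*Proof.* *The edge matrix.* Choose an injective linear map $\phi:\mathbb R^a\otimes\mathbb R^a\to M$ that commutes with transposition. In a basis $(Y_i)_{i\in\mathcal I}$ of the linear maps $\mathbb R^a\to\mathbb R^{[r]\times[b]}$, it has an expansion $\phi=\sum B_{ij}Y_i\otimes Y_j$ with $B_{ij}=B_{ji}$.

Regard $\mathcal I$ as a set of states, and take $2a$ further states $y',y''$, for $y\in[a]$. Call all these states *active* and the others *passive*. Extend $B$ to a $d\times d$ matrix by $B_{y'y''}=B_{y''y'}=1$ and zeros elsewhere.

Write $W=W_0\oplus W_1$, where $W_0$ is spanned by the words with only passive states and $W_1$ by the other words. Let $\nu=\lceil N_{r-1}/a\rceil$. Choose passive words $w_{y,l}$ of length $r-1$, for $(y,l)\in[a]\times[\nu]$, so that every passive content occurs. The map
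$$\iota:W_0\to\mathbb R^a\otimes\mathbb R^{[\nu]\times\mathfrak S_{r-1}},\qquad\iota(w)_{y,l,\tau}=\langle w,\tau e_{w_{y,l}}\rangle$$
is then injective.

*The symbols.* We use three kinds.

- A *main* symbol $(j,l)\in[b]\times[\nu]$ has the tensor $\sum_{p\in[r]}\sum_{i\in\mathcal I}\sum_{y\in[a]}(Y_i)_{(p,j),y}\,e_{w_{y,l}[p,i]}$. Here $w[p,i]$ is $w$ with $i$ inserted at position $p$.
- A *guard* symbol $l\in[\nu]$ has the tensor $\sum_ye_{y'}\otimes e_{w_{y,l}}$.
- A *core* symbol is a word $u$ of length $r$ with active states in at least two positions. Its tensor is $e_u$.

There are at most $c\,d^{r-2}$ core symbols. Any remaining symbols get the zero tensor. Let $U_{\rm m},U_{\rm g},U_{\rm c}$ be the coordinate subspaces of $U$ for the three kinds.

*Injectivity.* For active $i$, the map $X_i$ sends $W_0$ into $U_{\rm m}\oplus U_{\rm g}$ and $W_1$ into $U_{\rm c}$. On $W_1$ these maps are injective and have independent images.

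Index the coordinates of $U_{\rm m}$ by the leading port $p$, the symbol $(j,l)$ and the order $\tau$ of the other ports. On $W_0$ we then have $X_i=(Y_i\otimes I)\iota$ for $i\in\mathcal I$, and $X_{y''}=0$. The maps $X_{y'}$ send $W_0$ into $U_{\rm g}$, and together they list the coordinates of $\iota$.

Thus $\Phi=\Phi_{A,B}$ sends the four spaces $W_\alpha\otimes W_\beta$ into independent subspaces. It is injective on each of them:

- On $W_0\otimes W_0$ it equals $(\phi\otimes I)(\iota\otimes\iota)$, up to the order of the factors.
- On $W_0\otimes W_1$ its component in $U_{\rm g}\otimes U_{\rm c}$ is $\sum_yX_{y'}\otimes X_{y''}$, which is already injective. The case $W_1\otimes W_0$ is symmetric.
- On $W_1\otimes W_1$ it is injective because $B\ne0$.

*Uniqueness.* Let $F\in S_\Gamma(A,B)$. It vanishes on labelings that use a zero tensor. A guard tensor has only passive states at port $2$, so the slices along the edge at that port show that $F$ also vanishes on labelings that use a guard.

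Each slice $\Phi T$ therefore has no component in $U_{\rm g}\otimes U_{\rm c}$ or $U_{\rm c}\otimes U_{\rm g}$. By the second item above, $T\in(W_0\otimes W_0)\oplus(W_1\otimes W_1)$. Hence $F$ vanishes whenever a main symbol is adjacent to a core symbol. Since $\Gamma$ is connected, $F=F_{\rm m}+F_{\rm c}$, where $F_{\rm m}$ is supported on labelings with only main symbols and $F_{\rm c}$ on labelings with only core symbols. Their slices lie in $\Phi(W_0\otimes W_0)$ and $\Phi(W_1\otimes W_1)$ respectively.

In $F_{\rm m}$, fix all port bijections, all indices $l$ and all labels outside $H$. What remains is a solution of the pattern on $H$, because $\phi$ takes values in $M$. So $F_{\rm m}=0$.

A labeling by core symbols puts a state on every half-edge. A slice of $F_{\rm c}$ along $e$ has entries $B_{ij}T_{w,w'}$ with $T\in W_1\otimes W_1$. Here $i,j$ are the states on the two halves of $e$, and $w,w'$ are the other states at its endpoints. So $F_{\rm c}$ depends only on the states of the half-edges.

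Extend it by zero to all assignments of states. The formula $B_{ij}T_{w,w'}$ stays valid, since it vanishes unless $iw$ and $jw'$ are core words. The resulting tensor has a factor $B$ on every edge, so it is a multiple of $\bigotimes_eB$. Hence $\dim S_\Gamma(A,B)\le1$. □

*Proof of Theorem 2.* (i) Give one symbol $z$ the tensor $e_1^{\otimes r}$. On the other symbols, repeat the construction of Lemma 2(a) for all contents except $\{1,\dots,1\}$, using only slots with $p\le r-1$. The greedy assignment needs $N_k-1\le k(|O|-1)$ for $1\le k\le r-1$. This follows from the hypothesis, because $N_k$ is convex in $k$ and $N_0=1$. As before, $X_1$ is injective.

Take $B=e_1e_1^\top$ and $F\in S_\Gamma(A,B)$. No symbol other than $z$ has the state $1$ at port $r$, so $F$ vanishes on labelings that use such a symbol. The rows $(z,\sigma)$ of $X_1$ are all equal, so $F$ is constant on the remaining labelings. Thus $(A,B)$ is a witness.

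(ii) *Upper bound.* We first reduce to finitely many graphs. Fix an integer $R\ge2$, and let $\xi$ be a nonnegative unit leading eigenvector of a path tree of $\Gamma$. Then $x_\Gamma^{-1/2}=2\sum\xi_\alpha\xi_\beta$, where the sum runs over the edges $\alpha\beta$ of the tree. Group these edges by depth modulo $R$, and delete the group that contributes least. Some remaining component has spectral radius at least $(1-1/R)\,x_\Gamma^{-1/2}$.

The top node of this component is a path ending at some vertex $u$, and the component has height less than $R$. It therefore embeds in the path tree at $u$ of the subgraph $H$ induced by the ball of radius $R$ around $u$. This gives $x_H\le(1-1/R)^{-2}x_\Gamma$. Since $x_\Gamma\le1/2$, we can choose $R$, depending only on $\varepsilon$, so that $x_H<1$ and $\kappa(H)\le\sqrt{1+\varepsilon}\,\kappa(\Gamma)$. Only finitely many graphs $H$ arise for given $r$ and $R$.

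For each of them, apply Lemma 9, and then Lemma 10 with $a=\lfloor rb\sqrt{1-x}\rfloor-1$. Taking $x$ close to $x_H$ and $b$ large gives
$$\frac{b+1}{a}<\sqrt{1+\varepsilon}\;\frac{\kappa(H)}r.$$
We have $N_{r-1}\sim d^{r-1}/(r-1)!$. So for large $d$, Lemma 10 needs at most $(1+\varepsilon)\kappa(\Gamma)d^{r-1}/r!$ symbols. One value of $d_0$ serves all the graphs $H$.

*Lower bound.* Let $n_-=\lfloor\frac1r\binom{d-1}{r-1}\rfloor$, so that $n_-\sim d^{r-1}/r!$. If $|O|\le n_-$, Lemma 2(b) gives $\dim S_\Gamma(\hat A)=m^{|V|}\ge2^{|V|}$.

Otherwise, Lemma 2(b) applied to $n_-$ of the symbols gives $\dim L_{\hat A}\ge(r!\,n_-)^2$. Write the codimension of $L_{\hat A}$ as $xm^2$. For $d$ large in terms of $r$ and $\varepsilon$,
$$x\le1-(n_-/|O|)^2\le1-(1+\varepsilon)(1-x_\Gamma)\le(1-\varepsilon)x_\Gamma.$$

We conclude with the inequality of [10], whose proof is short in this case. For an induced subgraph $K$, let $S_K\subseteq(\mathbb R^m)^{\otimes V(K)}$ be the solution space of the constraints on the edges of $K$, and let $s_K=m^{-|V(K)|}\dim S_K$. The space $S_K$ is the kernel of the natural map
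$$\mathbb R^m\otimes S_{K-v}\longrightarrow\bigoplus_{e=uv}\big((U\otimes U)/L_{\hat A}\big)\otimes S_{K-u-v}.$$
Hence $s_K\ge s_{K-v}-x\sum_{e=uv}s_{K-u-v}$. All the $\mu_K(x)$ are positive, since $x<x_\Gamma\le x_K$. Induction with (6) gives $s_K/s_{K-v}\ge\mu_K(x)/\mu_{K-v}(x)>0$, and so $s_\Gamma\ge\mu_\Gamma(x)$.

The value $\mu_\Gamma(x)$ is a product of at most $|V|/2$ factors $1-x/x_j$, one for each root $x_j$, and each factor is at least $\varepsilon$. Therefore $\dim S_\Gamma(\hat A)\ge(m\sqrt\varepsilon)^{|V|}$. This is at least $2^{|V|}$ for large $d$, since $m\ge r!\,n_-$. □

The largest value of $\kappa(\Gamma)$ is $\sqrt{r/(r-1)}$. It is attained by two vertices joined by $r$ edges. There are countably many structures, so this is the sharp constant for almost every model to be conclusive on all structures at once.

For the cycle of length $k$ we have $x_\Gamma=1/(4\cos^2(\pi/2k))$, so $\kappa(\Gamma)$ tends to $2/\sqrt3$. Here $S_\Gamma(A)$ is the ground space of the nearest-neighbor parent Hamiltonian of the matrix product state with the $2|O|$ matrices $\mathcal A_o,\mathcal A_o^\top$. Two-site injectivity together with a unique ground state is an open condition on tuples of matrices, and it survives the addition of zero matrices. Hence at least $(2/\sqrt3+\varepsilon)d$ generic $d\times d$ matrices give a unique ground state, once $d$ and $k$ are large in terms of $\varepsilon$. In this range, this improves the bound $2d-1$ of [11].

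## 5 Conclusion

For fixed arity, exact values and generic models, the factorization of [2] needs about $d^{r-1}/r!$ symbols to identify a $d$-state target. It needs $\kappa(\Gamma)$ times as many to determine an arbitrary target on a single structure $\Gamma$. Both leading constants are optimal. These results concern uniqueness, and they give neither a running time nor an error bound for noisy values. The lower-order terms of the thresholds and the case of mixed arities also remain open.
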